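# A short proof of the adaptive wavelet rate for a density from mixtures under multiplicative censoring

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chaubey, Chesneau and Doosti bounded the mean integrated squared error of a wavelet hard thresholding estimator of one component of a mixture on $[0,1]$ observed under multiplicative censoring. In their model the weights are known and linearly independent, and the densities of the observations have a known bound. We give a short proof of their theorem, for the same estimator and under the same assumptions. One elementary exponential moment bound replaces the estimate of the truncation bias, the Rosenthal inequality and the Bernstein inequality. The proof allows any threshold constant $\kappa\ge3$. For wavelets with $N$ vanishing moments, it covers the Besov balls with $p\ge2$ and $0<s<N$, and those with $1\le p<2$ and $\max(1/p,\,3/p-3/2)<s<N$.

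**AMS subject classifications:** Primary 62G07, 62G20.

**Keywords and phrases:** Density estimation, mixture, multiplicative censoring, wavelets, hard thresholding, truncated mean.

## 1. Introduction

We begin with the model. The data are
$$Y_i=U_iX_i,\qquad i\in\{1,\dots,n\},\tag{1.1}$$
where the hidden variables $U_1,\dots,U_n,X_1,\dots,X_n$ are independent. Each $U_i$ is uniform on $[0,1]$, and $X_i$ has density
$$h_i=\sum_{d=1}^m w_d(i)f_d.\tag{1.2}$$
The mixing probabilities $w_d(i)$ are given, and the target is one of the unknown densities, $f_\nu$. The case $m=1$ is the model of Vardi (1989). For uncensored mixtures, see Maiboroda (1996).

Chaubey, Chesneau and Doosti (2015), hereafter CCD, estimate each wavelet coefficient of $f_\nu$ by a truncated mean and then apply hard thresholding. Their main result, Theorem 5.2, bounds the mean integrated squared error (MISE) of this adaptive estimator over Besov balls. The proof bounds the truncation bias, a fourth moment (by the Rosenthal inequality) and a tail probability (by the Bernstein inequality). It then splits the thresholding error into four sums, two of which are split again, and treats $p\ge2$ and $p<2$ separately.

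Existing tools shorten the second half of that argument. Delyon and Juditsky (1996) bound the thresholding error pathwise, and Kerkyacharian and Picard (2000) derive rates from assumed moment and deviation bounds. Both leave the error of the truncated mean to be controlled beforehand. For direct observations, Reynaud-Bouret *et al.* (2011) use the Bernstein inequality to reach an oracle inequality of the same form as (6.5) below.

In this paper, the bias, moment and tail estimates are all replaced by one application of
$$\exp\big(x\mathbf 1_{\{|x|\le1\}}\big)\le1+x+x^2,\qquad x\in\mathbb R.\tag{1.3}$$
For $|x|\le1$ this holds because $e^x-1-x\le(e-2)x^2$, and for $|x|>1$ because $x+x^2>0$. The truncation appears only on the left of (1.3). Taking expectations therefore centres the truncated mean at the true coefficient, and no bias term arises. A two-case comparison then gives the risk of each thresholded coefficient, and two geometric series finish the proof for all $p$ at once.

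This way of using an inequality such as (1.3) is due to Catoni (2012). The variant with $1+x+x^2$ appears in Minsker (2018, Remark 1), for a bounded monotone function in place of $x\mathbf 1_{\{|x|\le1\}}$. Our two-case comparison is a variant of the pathwise bound of Delyon and Juditsky (1996). The passage through an oracle inequality and the summation over levels are classical [see Donoho and Johnstone (1994) and Donoho *et al.* (1996)]. Our contribution is to observe that the truncation and thresholds of CCD fit Catoni's argument without modification, and to draw a short proof from this.

Sections 2, 3 and 4 fix the assumptions, the basis and the estimator. Section 5 states the theorem and Section 6 proves it.

## 2. Assumptions

The assumptions are those of CCD.

- The densities $f_1,\dots,f_m$ are supported on $[0,1]$ and belong to $\mathbb L^2([0,1])$. For a known constant $C_*$, the density of each $Y_i$ satisfies
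$$g_i(x)=\int_x^1\frac{h_i(y)}{y}\,dy\le C_*,\qquad x\in[0,1].\tag{2.1}$$

- The matrix $\Gamma_n=\big(n^{-1}\sum_{i}w_k(i)w_\ell(i)\big)_{1\le k,\ell\le m}$ is invertible. Thus the numbers $a_\nu(i)=\sum_k(\Gamma_n^{-1})_{\nu,k}\,w_k(i)$ satisfy
$$\frac1n\sum_{i=1}^na_\nu(i)w_d(i)=\delta_{\nu,d},\qquad d\in\{1,\dots,m\}.\tag{2.2}$$

- With $\rho_n=n^{-1}\sum_ia_\nu^2(i)$, the ratio $n/\rho_n$ tends to infinity.

Throughout, we write
$$\mu=n/\rho_n,\qquad L=\ln\mu,\qquad x_+=\max(x,0).$$

## 3. Wavelets and Besov balls

### 3.1. Wavelets

Let $\phi$ and $\psi$ be the Daubechies scaling function and wavelet with $N\ge10$ vanishing moments. We use the associated orthonormal basis of $\mathbb L^2([0,1])$ of Cohen *et al.* (1993),
$$\{\phi_{\tau,k}:0\le k<2^\tau\}\cup\{\psi_{j,k}:j\ge\tau,\ 0\le k<2^j\}.$$
Its elements belong to $\mathcal C^1([0,1])$. At each level, all but a fixed number of the $\psi_{j,k}$ are *interior* wavelets $2^{j/2}\psi(2^jx-k)$. The remaining *edge* wavelets are obtained by the same scaling from finitely many generators, and are supported within $O(2^{-j})$ of $0$ or $1$.

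We denote the coefficients of $f_\nu$ by
$$\alpha_{\tau,k}=\int_0^1f_\nu\phi_{\tau,k},\qquad\beta_{j,k}=\int_0^1f_\nu\psi_{j,k}.$$
Levels always satisfy $j\ge\tau$, and sums over $k$ at level $j$ run over $0\le k<2^j$.

### 3.2. Besov balls

Let $M>0$, $s\in(0,N)$ and $p,r\in[1,\infty]$, and let $\omega_N(u,t)_p$ be the $\mathbb L^p$ modulus of smoothness of order $N$. The Besov ball $B^s_{p,r}(M)$ consists of the $u\in\mathbb L^p([0,1])$ for which $t^{-s}\omega_N(u,t)_p$ has norm at most $M$ in $\mathbb L^r((0,1),dt/t)$.

Like CCD, we use the standard description of these balls by wavelet coefficients [see Härdle *et al.* (1998), Corollary 9.1]. We need only the following consequence. If $f_\nu\in B^s_{p,r}(M)$, then
$$\Big(2^{-j}\sum_k|\beta_{j,k}|^p\Big)^{1/p}\le M^*2^{-j(s+1/2)},\qquad j\ge\tau,\tag{3.1}$$
where $M^*$ depends only on $M,s,p,r$ and the basis. For $p=\infty$, the left side is $\max_k|\beta_{j,k}|$.

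## 4. Estimators

### 4.1. Wavelet coefficients estimators

For $u\in\mathcal C^1([0,1])$, put $T(u)(x)=u(x)+xu'(x)$. Fix $K\ge\|\psi'\|_{\mathbb L^2(\mathbb R)}$; the choice of CCD is $K=\|\psi'\|_{\mathbb L^2(\mathbb R)}$. For $\mu>1$, set
$$\theta=\sqrt{2C_*(1+K^2)},\qquad\lambda_j=\theta2^j\sqrt{\frac L\mu},\qquad\eta_j=\theta2^j\sqrt{\frac{n\rho_n}{L}}=\frac{n\lambda_j}{L}.\tag{4.1}$$
The coefficient estimators of CCD are
$$\widehat\alpha_{\tau,k}=\frac1n\sum_{i=1}^na_\nu(i)T(\phi_{\tau,k})(Y_i)$$
and
$$\widehat\beta_{j,k}=\frac1n\sum_{i=1}^na_\nu(i)T(\psi_{j,k})(Y_i)\,\mathbf 1_{\{|a_\nu(i)T(\psi_{j,k})(Y_i)|\le\eta_j\}}.$$
They rest on two moment computations, which are also in CCD and which we prove in Section 6.1.

**Proposition 4.1.** *Under the assumptions of Section 2, every $u\in\mathcal C^1([0,1])$ satisfies*
$$\frac1n\sum_{i=1}^na_\nu(i)\,\mathbb E\big(T(u)(Y_i)\big)=\int_0^1uf_\nu$$
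*and, for each $i$,*
$$\mathbb E\big(T(u)(Y_i)^2\big)\le2C_*\big(\|u\|_2^2+\|u'\|_2^2\big).$$

In particular, if $\|\psi_{j,k}'\|_2\le K2^j$, then
$$\mathbb E\big(T(\psi_{j,k})(Y_i)^2\big)\le\theta^24^j,\qquad i\in\{1,\dots,n\}.\tag{4.2}$$

**Remark 4.1.** By scaling, (4.2) holds for every interior wavelet. It holds for every edge wavelet too if $K$ also bounds the $\mathbb L^2$ norms of the derivatives of the edge generators. CCD use (4.2) for all $(j,k)$ without distinguishing the edges, and we do the same in Section 6.2. Section 6.3 shows that the rate does not depend on this convention.

### 4.2. Wavelet hard thresholding estimator

Let $j_1$ be the largest integer with $8^{j_1}\le\mu$. For a constant $\kappa>0$, the estimator is
$$\widehat f^h_\nu=\sum_k\widehat\alpha_{\tau,k}\phi_{\tau,k}+\sum_{j=\tau}^{j_1}\sum_k\widetilde\beta_{j,k}\psi_{j,k},\qquad\widetilde\beta_{j,k}=\widehat\beta_{j,k}\mathbf 1_{\{|\widehat\beta_{j,k}|\ge\kappa\lambda_j\}}.\tag{4.3}$$

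## 5. Results

**Theorem 5.1.** *Let the model (1.1) satisfy the assumptions of Section 2, and let $\widehat f^h_\nu$ be the estimator (4.3) with $\kappa\ge3$. Let $f_\nu\in B^s_{p,r}(M)$, where $r\ge1$ and either*

- *$p\ge2$ and $0<s<N$, or*
- *$1\le p<2$ and $\max(1/p,\ 3/p-3/2)<s<N$.*

*Then there is a constant $C$, independent of $n$, such that*
$$\mathbb E\big(\|\widehat f^h_\nu-f_\nu\|_2^2\big)\le C\left(\frac{\rho_n\ln(n/\rho_n)}{n}\right)^{2s/(2s+3)}$$
*whenever the estimator is defined, that is, whenever $n/\rho_n>1$.*

This contains Theorem 5.2 of CCD, which requires $\kappa\ge2+8/3+2\sqrt{4+16/9}\approx9.47$ and, for $p<2$, the stronger condition $s>3/p$.

**Remark 5.1.** If (4.2) holds for all $(j,k)$ and $n/\rho_n\ge e$, the proof gives a constant depending only on $M,s,p,r,C_*,K,\kappa$ and the basis. When Section 6.3 is needed, the constant also depends on $\max_d\|f_d\|_2$.

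**Conclusion and perspectives.** The adaptive rate follows from two moments of the observations, the inequality (1.3) and the coefficient bound (3.1). We do not address the questions of CCD on a matching lower bound and on the removal of the logarithm.

## 6. Proofs

Below, $C$ stands for constants independent of $i$, $j$, $k$ and $n$. We may assume that $L\ge1$. Indeed, only finitely many $n$ have $1<\mu<e$, and for each of them the MISE is finite and the stated rate is positive.

### 6.1. Proof of Proposition 4.1

For $x\in[0,1]$,
$$\mathbb E\big(T(u)(U_ix)\big)=\int_0^1\frac{d}{dt}\big(t\,u(tx)\big)\,dt=u(x).$$
Hence $\mathbb E(T(u)(Y_i))=\int_0^1uh_i$, and (1.2) and (2.2) give the first claim. The second follows from $T(u)^2\le2u^2+2(u')^2$ and (2.1). $\square$

### 6.2. Proof of Theorem 5.1

Here we take (4.2) to hold for all $(j,k)$; see Remark 4.1.

#### Part I: Auxiliary result

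**Proposition 6.1.** *If $\kappa\ge3$, $L\ge1$ and the pair $(j,k)$ satisfies (4.2), then*
$$\mathbb E\big((\widetilde\beta_{j,k}-\beta_{j,k})^2\big)\le2(\kappa+3)^2\left(\min(\beta_{j,k}^2,\lambda_j^2)+\frac{2\theta^24^j}{\mu^2}\right).$$

**Proof of Proposition 6.1.** We drop the indices from $\beta_{j,k}$, its estimators, $\lambda_j$ and $\eta_j$. Put $\xi_i=a_\nu(i)T(\psi_{j,k})(Y_i)/\eta$. By Proposition 4.1, (4.1) and (4.2),
$$Z:=\sum_{i=1}^n\big(\xi_i\mathbf 1_{\{|\xi_i|\le1\}}-\mathbb E\xi_i\big)=\frac L\lambda(\widehat\beta-\beta),\qquad\sum_{i=1}^n\mathbb E\xi_i^2\le\frac{n\rho_n\theta^24^j}{\eta^2}=L.\tag{6.1}$$
Apply (1.3) to $\pm\xi_i$, and use independence and $1+y\le e^y$:
$$\mathbb Ee^{\pm Z}\le\prod_{i=1}^ne^{\mp\mathbb E\xi_i}\big(1\pm\mathbb E\xi_i+\mathbb E\xi_i^2\big)\le\exp\Big(\sum_{i=1}^n\mathbb E\xi_i^2\Big)\le\mu.\tag{6.2}$$
Let $D=(|\widehat\beta-\beta|-2\lambda)_+=(\lambda/L)(|Z|-2L)_+$. Since $x_+^2\le e^x$,
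$$\mathbb ED^2\le\frac{\lambda^2}{L^2}\,\mathbb Ee^{|Z|-2L}\le\frac{2\lambda^2}{L^2\mu}\le\frac{2\theta^24^j}{\mu^2}.\tag{6.3}$$

Now set $W=\min(|\beta|,\lambda)+D$.

- If $W<\lambda$, then $W=|\beta|+D$, so $|\widehat\beta|\le W+2\lambda<\kappa\lambda$. Thus $\widetilde\beta=0$ and $|\widetilde\beta-\beta|=|\beta|\le W$.
- If $W\ge\lambda$, then $|\widetilde\beta-\beta|\le\kappa\lambda+|\widehat\beta-\beta|\le(\kappa+2)\lambda+D\le(\kappa+3)W$.

In both cases,
$$(\widetilde\beta-\beta)^2\le(\kappa+3)^2W^2\le2(\kappa+3)^2\big(\min(\beta^2,\lambda^2)+D^2\big).\tag{6.4}$$
Taking expectations and using (6.3) proves the proposition. $\square$

#### Part II: Proof of the theorem

By Proposition 4.1, each $\widehat\alpha_{\tau,k}$ is unbiased, with variance at most $C/\mu$. Also $\sum_{j\le j_1}2^j4^j/\mu^2\le2/\mu$. The Parseval identity and Proposition 6.1 therefore give
$$\mathbb E\big(\|\widehat f^h_\nu-f_\nu\|_2^2\big)\le\frac C\mu+C\sum_{j\ge\tau}S_j,\qquad S_j=\begin{cases}\sum_k\min(\beta_{j,k}^2,\lambda_j^2),&j\le j_1,\\[2pt]\sum_k\beta_{j,k}^2,&j>j_1.\end{cases}\tag{6.5}$$

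The left side of (3.1) is nondecreasing in $p$, so we may replace any $p>2$ by $2$. Then $p\le2$, and the hypotheses give $\gamma:=p(s+3/2)-3>0$. At every level,
$$S_j\le C\lambda_j^{2-p}\sum_k|\beta_{j,k}|^p.\tag{6.6}$$
This is immediate if $j\le j_1$ or $p=2$. Otherwise $8^j>\mu$ and $s>1/p$, so (3.1) and (4.1) give $|\beta_{j,k}|\le M^*2^{-j/2}\le(M^*/\theta)\lambda_j$, and (6.6) follows.

Define the real number $J>0$ by $2^{J(2s+3)}=\mu/L$. The desired rate is $2^{-2sJ}$, and $\lambda_j=\theta2^{j-J(s+3/2)}$. If $j\le J$, then $8^j\le\mu$, so $j\le j_1$ and
$$S_j\le2^j\lambda_j^2=\theta^2\,2^{-2sJ}\,2^{-3(J-j)}.$$
If $j>J$, then (6.6) and (3.1) give
$$S_j\le C\,2^{(2-p)(j-J(s+3/2))}\,2^{j-jp(s+1/2)}=C\,2^{-2sJ}\,2^{-\gamma(j-J)}.$$
Summing the two geometric series gives $\sum_jS_j\le C2^{-2sJ}$. Since $1/\mu\le L/\mu\le2^{-2sJ}$, the theorem follows from (6.5). $\square$

### 6.3. Edge wavelets

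It remains to remove the convention of Remark 4.1. Put $H=\max_d\|f_d\|_2$. The Cauchy–Schwarz inequality, applied to the integral in (2.1), gives $g_i(x)\le H\sqrt{(1-x)/x}$. Hence $x^2g_i(x)\le C2^{-j/2}$ on the support of an edge wavelet of level $j$. For such a wavelet,
$$\mathbb E\big(T(\psi_{j,k})(Y_i)^2\big)\le2C_*+2\int_0^1x^2g_i(x)\psi_{j,k}'(x)^2\,dx\le C2^{3j/2}.$$
Thus (4.2) holds outside a finite set of pairs $(j,k)$ that does not depend on $n$.

For a pair in this set, the bound in (6.1) becomes $\sum_i\mathbb E\xi_i^2\le AL$ for some constant $A$. The computation (6.2) then gives
$$\mathbb E\big((|Z|-AL)_+^2\big)\le\mathbb Ee^{|Z|-AL}\le2,$$
so $\mathbb EZ^2\le CL^2$. Since $|\widetilde\beta_{j,k}-\beta_{j,k}|\le\lambda_j(\kappa+|Z|/L)$, the risk of this coefficient is at most $C\lambda_j^2$. These finitely many pairs add at most $CL/\mu\le C2^{-2sJ}$ to (6.5), and the rest of the proof is unchanged. $\square$
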